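\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bV}{\mathbb V}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\Proj}{\mathsf{Proj}_{J,R}}
\newcommand{\epar}{\varepsilon_{\mathsf{parall}}}
\newcommand{\Ks}{K_\star}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\loss}{\mathcal L}
\newcommand{\Tt}{\Theta_{\mathsf{tree}}}
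\newcommand{\mask}{\mathtt M}
\newcommand{\ind}{\mathbf 1}

\title{Transformer-Based Masked Diffusion Models Learn Latent Structure\\
with Nearly Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion model (MDM) fills in several tokens per call to a learned mask predictor.
Suppose that the data are length-$L$ sequences over $V$ tokens, close in law to a mixture of $R$ hidden Markov trees with $J$ states.
Such a mixture has order $\Ks=RLJ(J+V)$ parameters.
Wu and Cai (2026) proved that a transformer-based MDM learns it to KL accuracy $\varepsilon$ from $\widetilde O(L(\Ks+RJ^3)/\varepsilon)$ samples.
We reduce this to $\widetilde O(\Ks/\varepsilon)$ and prove a lower bound that matches up to logarithmic factors.
The predictor minimizes the usual masked cross-entropy over a structured subset of a transformer class of the same size as theirs.
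The sampler splits each batch at random, at the cost of a logarithmic factor in network calls.
The guarantee holds for every unmasking rule, including confidence-based rules, and the coefficient of the misspecification error falls from the largest batch size to a constant.
The main step is an oracle inequality for maximum likelihood over latent tree mixtures with unknown topologies that loses no factor of $L$.
\end{abstract}

\tableofcontents

\section{Introduction}

Masked diffusion models (MDMs) \citep{austin,sahoo,shi} start from a blank sequence and complete it in rounds.
In each round a \emph{mask predictor}, usually a transformer, proposes a distribution for every missing token, and a batch of tokens is drawn independently from these proposals.
Accuracy is lost in two ways.
Tokens in one batch are treated as independent, which causes a \emph{parallelization error} $\epar$.
The predictor is learned from $n$ sequences, which causes an \emph{estimation error}.

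\citet{wucai} analyzed the two errors together for a data distribution $p^\star$ near the class $\mathcal M_{J,R}$ of mixtures of hidden Markov trees.
For a schedule with largest batch size $s_{\max}$, their Theorem~2 bounds the expected KL error of the sampler by
\begin{equation}\label{eq:old}
C\Big(\epar+s_{\max}\Proj(p^\star)\Big)+\widetilde O\Big(\frac{L(\Ks+RJ^3)}{n}\Big),
\qquad \Ks:=RLJ(J+V).
\end{equation}
Here $\Proj(p^\star)$ is the KL divergence from $p^\star$ to the class.
The last term is quadratic in $L$, although the number of parameters is linear in $L$.

The extra factor has a concrete source.
The log-loss of a sequence can be of order $L$, so a rare event missed in training may cost $L$ nats whenever it occurs.
For general sequence models, learners that output a member of the model class cannot avoid this cost, even with a single parameter \citep{coverage}.
Parallel sampling adds a second difficulty, since one wrong belief is charged to every token of a batch.
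We therefore ask:
\begin{center}
\textit{Can a small transformer, trained by empirical risk minimization and sampled in parallel,\\ attain the parametric rate $\Ks/n$?}
\end{center}

\subsection{Main contributions}

We show that it can.
For every $p^\star$ and every unmasking rule, we obtain the expected KL error
\begin{equation}\label{eq:new}
\epar+4\,\Proj(p^\star)+\widetilde O\Big(\frac{\Ks}{n}\Big),
\end{equation}
and the constant $4$ can be replaced by any constant larger than one (Theorem~\ref{thm:sampling}).
The last term is minimax optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
We assume nothing about identifiability, mixing or positivity of $p^\star$, and the trees are unknown.

Our procedure differs from that of Wu and Cai in two ways.
First, we train on masks of all sizes and restrict the network to weights that compute the conditionals of a smoothed latent tree mixture.
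Second, we split each batch at random, which turns $T$ rounds into $O(T\log(eL/T))$ network calls on average.
Without splitting, the same predictor has error $\epar+2s_{\max}\Proj(p^\star)+\widetilde O(s_{\max}\Ks/n)$.
This implies a bound of the form \eqref{eq:old} for every schedule.
Some change of sampler is needed for \eqref{eq:new}: there is a fixed schedule for which no predictor achieves it (Proposition~\ref{prop:fixed}).

\subsection{Related work}

\paragraph{Sample complexity of discrete diffusion models.}
The closest work is \citet{wucai}.
We adopt its data model and architecture, and we use its transformer construction (Lemma~\ref{lem:wc}).
Other minimax results concern unstructured distributions \citep{chowu}, sparse distributions \citep{blunda,yoon}, or conditionally mixing sequences \citep{sheriff}.
A latent tree mixture need not be sparse or mixing.

\paragraph{Density estimation in KL divergence.}
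Classical likelihood theory gives the rate $\widetilde O(\Ks/n)$ in squared Hellinger distance \citep{wongshen,zhang}.
Converting it to KL costs the logarithm of a density ratio, which is again of order $L$.
The progressive mixture \citep{yangbarron} does attain $\widetilde O(\Ks/n)$ in KL, so the rate itself follows from known theory.
That estimator averages exponentially many models, however, and we know of no small network that computes it.
\citet{xu} prove oracle inequalities for general autoregressive classes, with an estimation term equal to the length times the complexity of one step.
In a latent model, one step may involve all the parameters.
Near-optimal KL rates are known for fully observed trees \citep{chowliu,ewa}.
Results for latent-tree Ising models \citep{choo} and for non-deterministic probabilistic circuits \citep{spn,leland} concern total variation or Hellinger distance.
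We are not aware of an earlier bound of the form of Proposition~\ref{prop:stat} for latent tree mixtures.

\paragraph{Unmasking schedules.}
\citet{licai} and \citet{chencongli} bound the parallelization error by information-theoretic quantities.
\citet{zhaocai} use random batch sizes to adapt to total correlation and dual total correlation.
Adaptive rules are studied by \citet{benhamu}, \citet{caili} and \citet{wen}.
The decomposition into a parallelization term and a prediction term comes from this literature.
We use randomization for a different purpose: it bounds the prediction term by a joint KL divergence that does not depend on the rule.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$, and logarithms are natural unless a base is shown.
The letters $c,C$ denote positive universal constants, $\lesssim$ hides such a constant, and $\widetilde O$ also hides logarithmic factors.
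The training sequences $X^{(1)},\dots,X^{(n)}$ are i.i.d.\ from $p^\star$.
For a function $g$, let $Pg=\bE_{X\sim p^\star}g(X)$ and $P_ng=n^{-1}\sum_jg(X^{(j)})$.
Throughout, $n,L,V\ge2$ and $J,R\ge1$ are integers, and
\[
\Gamma:=(4nLVJR)^2,\qquad \beta:=\log\Gamma .
\]
For $X\sim p$, with $H$ denoting entropy, let $\TC(p)=\sum_iH(X_i)-H(X)$ and $\DTC(p)=H(X)-\sum_iH(X_i\mid X_{-i})$.

\section{Preliminaries}

\subsection{Masked diffusion models}

Let $\bV$ be a vocabulary of size $V$.
A \emph{context} $x_W$ is a sequence that shows $x$ on $W\subseteq[L]$ and the mask symbol $\mask$ elsewhere.
A mask predictor $q$ returns a law $q_i(\cdot\mid x_W)$ on $\bV$ for each $i\notin W$.
We identify a distribution on $\bV^L$ with the predictor formed by its conditional marginals.

\paragraph{Mask predictor training.}
Let $\bE_j$ denote expectation over a uniform $j$-subset $W$ of $[L]$ and a uniform $i\notin W$.
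Define
\[
\ell_q(x):=\frac1L\sum_{j=0}^{L-1}\bE_j\big[-\log q_i(x_i\mid x_W)\big],
\qquad
\Delta_j(q):=\bE_j\bE_{X\sim p^\star}\KL\big(p_i^\star(\cdot\mid X_W)\,\|\,q_i(\cdot\mid X_W)\big).
\]
The loss $\ell_q$ is the standard MDM objective \citep{ou}, and is the loss of \citet{wucai} for the schedule $(1,\dots,1)$.
If $q$ is a positive distribution on $\bV^L$, the chain rule along a random permutation gives
\begin{equation}\label{eq:chain}
L\,\ell_q(x)=-\log q(x),\qquad \sum_{j=0}^{L-1}\Delta_j(q)=\KL(p^\star\|q).
\end{equation}
A \emph{schedule} is a list $s=(s_1,\dots,s_T)$ of positive integers with sum $L$, written in generation order.
Its excess risk is
\[
\loss_s(q):=\frac1L\sum_{t=1}^Ts_t\,\Delta_{s_1+\dots+s_{t-1}}(q).
\]
This is the quantity bounded in Theorem~1 of \citet{wucai}.

\paragraph{Sampling procedure.}
An \emph{unmasking rule} maps the current context and a random seed to a nonempty set of masked positions, called the batch.
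It may consult the trained predictor, as confidence-based rules do.
The rule of a schedule $s$ picks its $t$-th batch uniformly among the sets of $s_t$ masked positions.
Starting from the empty context, we repeatedly ask the rule for a batch $S$ and fill it in one of two ways.
\begin{itemize}
\item The \emph{plain sampler} calls the predictor once and draws the tokens of $S$ independently.
\item The \emph{$\zeta$-split sampler}, for $\zeta>1$, orders $S$ uniformly at random.
It marks each $j\in\{0,\dots,|S|-1\}$ independently with probability $\zeta/(j+\zeta)$, so $0$ is always marked.
Whenever the number of tokens of $S$ already drawn is marked, it calls the predictor on the current context.
Each token is drawn from the output of the latest call, so the tokens between two calls are generated in parallel.
\end{itemize}
Let $\omega$ collect the seeds, orders and marks, all independent of the training data.
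Write $p_{Y\mid\omega}$ for the law of the output given $\omega$ and the training data.
Let $Y^\star$ be the output of the plain sampler when the rule is unchanged and the tokens are drawn from the exact marginals $p_i^\star$.
The parallelization error of the rule is
\[
\epar:=\bE\,\KL(p^\star\|p_{Y^\star\mid\omega}).
\]
The expectation is over $\omega$, and also over the training data if the rule depends on them.
For a schedule, this is the quantity in \eqref{eq:old}.

\subsection{Transformer structure for estimation}

We use the architecture of \citet{wucai}.
A context $c$ is embedded as a matrix $Z\in\bR^{L\times D}$ with rows $E^{\rm tok}_{c_i}+E^{\rm pos}_i$.
Each of $N$ blocks then applies
\[
Z\leftarrow Z+\frac1L\sum_{m=1}^M\mathrm{sigmoid}\big(ZQ_m(ZK_m)^\top\big)ZV_m,
\qquad
Z\leftarrow Z+\mathrm{ReLU}(ZW_1)W_2 .
\]
The activations act entrywise, the attention matrices are $D\times D$, and $W_1$ has $D_{\rm ff}$ columns.
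The logits $ZW_{\rm out}\in\bR^{L\times V}$ are clipped to $[-\beta,0]$, and a rowwise softmax gives the predictor $p_\theta$.

Let $\Theta$ be the class of such networks with $M=8R$ heads, embedded input rows of norm at most $\sqrt6$, and the following budgets, where $C$ is large enough:
\begin{equation}\label{eq:budgets}
\begin{gathered}
N\le C\beta^3,\qquad D\le C[L+V+R(J^3+JV)\beta^3],\qquad D_{\rm ff}\le C[LV+R(J^3+JV)\beta^3],\\
\text{at most }C(\Ks+RJ^3)\beta^{10}\text{ nonzero weights},\qquad
\text{all Frobenius norms at most }e^{C\beta^2}.
\end{gathered}
\end{equation}
Up to the constants, these are the budgets behind \eqref{eq:old}.

\section{Problem setup: mixtures of hidden Markov trees}

\begin{definition}[Target class]
A $J$-state hidden Markov tree consists of a rooted tree on $[L]$, a law for the root state in $[J]$, a transition kernel $A_i$ at each nonroot vertex, and an emission kernel $B_i$ at each vertex.
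The state $Z_i$ is drawn from $A_i$ given the state of the parent, and the token $X_i$ is drawn from $B_i$ given $Z_i$.
The class $\mathcal M_{J,R}$ contains the mixtures of $R$ such laws of $X$, each with its own tree and kernels.
Set $\Proj(p^\star):=\inf_{q\in\mathcal M_{J,R}}\KL(p^\star\|q)$.
\end{definition}

Our estimator uses trees of bounded degree, on which every transition is possible.
Such a model can recover from a wrong hidden state at a cost of $\beta$ nats per edge.

\begin{definition}[Pieces and smoothed mixtures]\label{def:piece}
A probability vector is \emph{on the grid} if its entries are positive integer multiples of $1/\Gamma$.
A \emph{piece} $I$ consists of
\begin{itemize}[nosep]
\item a rooted tree on a nonempty subset of $[2L]$, in which each vertex has at most two children;
\item a transition kernel on $[J]$ at each nonroot vertex, with all its laws on the grid;
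\item an emission kernel at each vertex that lies in $[L]$, with all its laws on the grid.
\end{itemize}
Vertices outside $[L]$ emit nothing.
We also write $I$ for the vertex set.
Let $q_I$ be the law of the tokens at $I\cap[L]$ when the root state is uniform, with $q_I\equiv1$ if there are no such tokens.
Let $\cQ$ be the finite set of mixtures of $R$ pieces with vertex set $[2L]$ whose mixture weights are on the grid.
Each $q\in\cQ$ is taken together with its parameters.
\end{definition}

\begin{definition}[Estimator]
A network $\theta$ \emph{represents} $q\in\cQ$ if
\begin{equation}\label{eq:represent}
\big|\log p_{\theta,i}(v\mid x_W)-\log q_i(v\mid x_W)\big|\le2/\Gamma
\quad\text{for all }x_W,\ i\notin W,\ v\in\bV .
\end{equation}
Let $\Tt$ be the set of $\theta\in\Theta$ that represent some $q\in\cQ$, and let
\[
\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\Tt}P_n\ell_{p_\theta}.
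\]
\end{definition}

The set $\Tt$ depends only on $(n,L,V,J,R)$.
It is compact, and it is nonempty by Proposition~\ref{prop:approx} below.
Ties may be broken arbitrarily.

\begin{remark}[Why restrict the weights?]
The following example is motivation only.
Let the tokens be independent bits, each equal to $1$ with probability $1/n$, where $n\ge L$.
A constant fraction of the positions never show a $1$ in training.
The empirical loss does not depend on what the predictor does after seeing a $1$ at such a position.
Yet this happens with probability of order $L/n$, and failing on all later tokens costs order $L$.
To beat $L^2/n$, the class should limit how far a single surprise can propagate.
\end{remark}

\section{Main results: statistical guarantees for MDMs}

The upper bounds are stated in terms of
\begin{equation}\label{eq:E}
\cE:=\inf_{0<\eta\le1}\bigg\{(1+\eta)\,\Proj(p^\star)+\frac{C_1\Ks\beta^8}{\eta n}\bigg\},
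\end{equation}
where $C_1$ is a sufficiently large universal constant.
In particular, $\cE\le2\,\Proj(p^\star)+C_1\Ks\beta^8/n$.

\subsection{Learning the mask predictor}

A single trained network serves all schedules.
The proof of the next theorem is in Section~\ref{sec:pf1}.

\begin{theorem}[Estimation error of the mask predictor]\label{thm:est}
For every distribution $p^\star$ on $\bV^L$ and every schedule $s$,
\[
\bE\,\loss_s(p_{\widehat\theta})\le\frac{s_{\max}}{L}\,\cE .
\]
\end{theorem}

The statistical term in Theorem~1 of \citet{wucai} is $\widetilde O((\Ks+RJ^3)/n)$.
Theorem~\ref{thm:est} removes $RJ^3$ and multiplies the rest by $s_{\max}/L$.

\subsection{End-to-end sampling guarantees}

Our main result is proved in Appendix~\ref{app:sampling}.
Expectations are over the training data and $\omega$.

\begin{theorem}[End-to-end sampling error]\label{thm:sampling}
Let $p^\star$ be any distribution on $\bV^L$, let $\zeta>1$, and sample with the predictor $p_{\widehat\theta}$.
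\begin{enumerate}[label=\textup{(\roman*)}]
\item For every unmasking rule, the $\zeta$-split sampler satisfies
\[
\bE\,\KL(p^\star\|p_{Y\mid\omega})\le\epar+\frac{\zeta}{\zeta-1}\,\cE .
\]
If the rule uses at most $T$ batches, the sampler makes at most $T+\zeta T\log(1+\frac{L}{\zeta T})$ calls in expectation.
\item For the rule whose only batch is $[L]$, the term $\epar$ in \textup{(i)} can be replaced by $\DTC(p^\star)/(\zeta-1)$.
\item For every schedule $s$, the plain sampler satisfies $\bE\,\KL(p^\star\|p_{Y\mid\omega})\le\epar+s_{\max}\,\cE$.
\end{enumerate}
\end{theorem}

Taking $\zeta=2$ and $\eta=1$ gives \eqref{eq:new}.
By convexity, the bounds also hold for the output law averaged over $\omega$.
We record three consequences.

\begin{itemize}
\item \textbf{Linear dependence on the length.}
Let $p^\star\in\mathcal M_{J,R}$ and use (ii) with $\zeta=2+2\,\DTC(p^\star)/\varepsilon$.
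The error is at most $\varepsilon$ with
\[
O\Big(\Big(1+\frac{\DTC(p^\star)}{\varepsilon}\Big)\log L\Big)\text{ expected calls}
\qquad\text{and}\qquad
n=\widetilde O\Big(\frac{RLJ(J+V)}{\varepsilon}\Big)\text{ samples}.
\]
The number of calls has the order known from \citet{chencongli} and \citet{zhaocai}.
The sample size improves on \citet{wucai} by a factor of at least $L$.

\item \textbf{Misspecification is not amplified.}
It now suffices that $\Proj(p^\star)\lesssim\varepsilon$, whereas \eqref{eq:old} requires $\Proj(p^\star)\lesssim\varepsilon/s_{\max}$.
Larger batches therefore no longer call for a larger approximating model.

\item \textbf{Adaptive unmasking.}
Wu and Cai leave statistical guarantees for confidence-based decoding open, noting that such rules visit masks unlike those seen in training.
Part (i) shows that, after splitting, this mismatch costs only a constant factor in the estimation term.
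The parallelization error remains that of the chosen rule.
\end{itemize}

\subsection{Lower bounds}

The next two results are proved in Appendix~\ref{app:lower}.
The first applies to every sampler, since $p_{Y\mid\omega}$ is a randomized estimator of $p^\star$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $k=\max\{1,\lceil\log_VJ\rceil\}$.
Suppose that $L\ge2\lceil\log_VR\rceil+8k$ and $n\ge RJ(J+V)$.
Then every estimator $\widehat p$, possibly randomized, satisfies
\[
\sup_{p^\star\in\mathcal M_{J,R}}\bE\,\KL(p^\star\|\widehat p)\ge\frac{c\,RL\,(JV+J^2/k)}{n}\ge\frac{c\,\Ks}{kn}.
\]
\end{theorem}

\begin{proposition}[An obstruction for fixed schedules]\label{prop:fixed}
Let $V=3$, $J=9$, $R=1$ and $n\ge L\ge8$, so that $\Ks=108L$.
There is a two-step schedule $s$, depending only on $L$, such that every learned mask predictor $\widehat q$ satisfies
\[
\sup_{p^\star\in\mathcal M_{9,1}}\bE\big[L\,\loss_s(\widehat q)\big]\ge\frac{c\,L^{2-\log_32}}{n}\ge\frac{c\,L^{1.36}}{n}.
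\]
\end{proposition}

The error of the plain sampler is exactly $\epar+L\loss_s$; see \eqref{eq:plain}.
Hence \eqref{eq:new} cannot hold for the plain sampler under all schedules, however the predictor is learned.

\section{Analysis}

Theorem~\ref{thm:est} rests on two propositions.

\begin{itemize}
\item \textit{Statistical error.}
The first compares the population and empirical log-likelihood ratios uniformly over $\cQ$.

\begin{proposition}\label{prop:stat}
For every $p^\star$ and every $\eta\in(0,1]$,
\[
\bE\max_{q\in\cQ}\Big\{\KL(p^\star\|q)-(1+\eta)P_n\log\frac{p^\star}{q}\Big\}\le\frac{C\Ks\beta^8}{\eta n}.
\]
\end{proposition}

A direct use of Bernstein's inequality multiplies $\log|\cQ|=\widetilde O(\Ks)$ by the range $\widetilde O(L)$ of the log-ratio.
Appendix~\ref{app:stat} avoids this product as follows.
We write the log-ratio of each component as a sum of bounded terms, each depending only on one piece of its tree.
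The number of nonzero terms is controlled by the log-ratio itself.
To detect a value of size $t$, it is then enough to keep a random fraction $\widetilde O(1/t)$ of the terms, and these take only $\widetilde O(\Ks/t)$ nats to describe.
Thus range times description length is $\widetilde O(\Ks)$ at every scale.

\item \textit{Approximation error.}
The second, proved in Appendix~\ref{app:approx}, shows that passing to $\Tt$ loses almost nothing.

\begin{proposition}\label{prop:approx}
\textup{(i)} For every $p^\star$, we have $\min_{q\in\cQ}\KL(p^\star\|q)\le\Proj(p^\star)+1/n$.
\textup{(ii)} Every $q\in\cQ$ is represented by some $\theta\in\Theta$.
\end{proposition}
\end{itemize}

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pf1}

Let $\widehat q\in\cQ$ be represented by $\widehat\theta$.
Let $q^\circ$ minimize $\KL(p^\star\|q)$ over $\cQ$; it is represented by some $\theta^\circ\in\Tt$.
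If $\theta$ represents $q$, then \eqref{eq:chain} and \eqref{eq:represent} give $|L\ell_{p_\theta}+\log q|\le2L/\Gamma\le1/n$.
Comparing the empirical losses of $\widehat\theta$ and $\theta^\circ$ yields
\[
P_n\log\frac{p^\star}{\widehat q}\le P_n\log\frac{p^\star}{q^\circ}+\frac2n .
\]
By Proposition~\ref{prop:approx}(i), the right side has expectation at most $\Proj(p^\star)+3/n$.
Proposition~\ref{prop:stat} then gives, for $C_1$ large enough,
\begin{equation}\label{eq:joint}
\bE\,\KL(p^\star\|\widehat q)+\frac1n\le\cE .
\end{equation}
The context sizes $s_1+\dots+s_{t-1}$ are distinct and each $\Delta_j$ is nonnegative.
Hence \eqref{eq:represent} and \eqref{eq:chain} imply
\[
L\loss_s(p_{\widehat\theta})\le L\loss_s(\widehat q)+\frac1n\le s_{\max}\KL(p^\star\|\widehat q)+\frac1n .
\]
Taking expectations and using \eqref{eq:joint} completes the proof.\qed

\section{Discussion}

We have shown that a transformer-based MDM can learn mixtures of hidden Markov trees at the minimax KL rate, up to logarithmic factors, while sampling in parallel.

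Several questions remain.
First, our guarantee concerns minimization over $\Tt$.
We prove nothing new about minimization over all of $\Theta$, and it would be useful to find a simple regularizer with the same effect.
Second, as in \citet{wucai}, the analysis assumes exact minimization and gives no efficient training algorithm.
The term $RJ^3$ also remains in the size of the network.
Third, Proposition~\ref{prop:fixed} does not exclude a bound $C\epar+\widetilde O(\Ks/n)$ with $C>1$ for the plain sampler on $\mathcal M_{J,R}$.

\appendix

\section{Proof of Theorem \ref{thm:sampling}}\label{app:sampling}

We treat a single batch first and then sum over batches.

\begin{lemma}[One split batch]\label{lem:batch}
Let $\mathsf P$ and $\mathsf Q$ be laws on $\bV^S$, with $\mathsf Q$ positive.
Let $\mathsf Q^{\rm sp}$ be the law, given the order and the marks, obtained by filling $S$ with the $\zeta$-split sampler and the conditional marginals of $\mathsf Q$.
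Then
\[
\bE\,\KL(\mathsf P\|\mathsf Q^{\rm sp})\le\min\Big\{\TC(\mathsf P),\frac{\DTC(\mathsf P)}{\zeta-1}\Big\}+\frac{\zeta}{\zeta-1}\KL(\mathsf P\|\mathsf Q).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:batch}.}
Let $b=|S|$ and $X\sim\mathsf P$.
For $0\le a<b$, take a uniform $a$-subset $W\subseteq S$ and a uniform $i\in S\setminus W$.
Let $H_a$ be the average of $H(X_i\mid X_W)$, and let $\delta_a$ be the average of $\KL(\mathsf P_i(\cdot\mid X_W)\|\mathsf Q_i(\cdot\mid X_W))$.
The sequence $H_a$ is nonincreasing, and the chain rule gives $\sum_aH_a=H(X)$ and $\sum_a\delta_a=\KL(\mathsf P\|\mathsf Q)$.

Let $a(j)$ be the largest marked index not exceeding $j$.
The $(j+1)$-st token is predicted from the first $a(j)$ tokens.
Averaging over the order therefore gives
\begin{equation}\label{eq:batch}
\bE\,\KL(\mathsf P\|\mathsf Q^{\rm sp})=\bE\sum_{j=0}^{b-1}(H_{a(j)}-H_j)+\bE\sum_{j=0}^{b-1}\delta_{a(j)}.
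\end{equation}
Let $g_a$ be the expected number of $j\in\{a,\dots,b-1\}$ such that $(a,j]$ contains no mark.
Then $g_{b-1}=1$ and $g_a=1+\frac{a+1}{a+1+\zeta}g_{a+1}$.
Backward induction gives $g_a\le(a+\zeta)/(\zeta-1)$.
Since the marks are independent,
\[
\bE\,\#\{j:a(j)=a\}=\frac{\zeta g_a}{a+\zeta}\le\frac{\zeta}{\zeta-1},
\qquad
\bE\,\#\{j\ge a:a(j)<a\}=\frac{ag_a}{a+\zeta}\le\frac{a}{\zeta-1}.
\]
The first bound controls the second sum in \eqref{eq:batch} as required.
The first sum is at most $\sum_j(H_0-H_j)=\TC(\mathsf P)$.
By telescoping and the second bound, it is also at most
\[
\frac1{\zeta-1}\sum_{a=1}^{b-1}a(H_{a-1}-H_a)=\frac{H(X)-bH_{b-1}}{\zeta-1}=\frac{\DTC(\mathsf P)}{\zeta-1}.
\]
This proves the lemma.\qed

\paragraph{Parts (i) and (ii).}
Fix the training data and the seed of the rule, and let $\widehat q$ be as in Section~\ref{sec:pf1}.
Each $x\in\bV^L$ determines the batches $S^t$ and the contexts $x_{W^t}$ that lead to the output $x$.
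They do not depend on the orders or the marks, because the rule is consulted only between batches.

Let $X\sim p^\star$.
The rule sees only revealed tokens, so the event that the $t$-th context of $X$ equals a given $x_W$ is either empty or equal to $\{X_W=x_W\}$.
Given that context, $X_{S^t}$ therefore has the conditional law $\mathsf P_t$ of the batch under $p^\star$.
Let $\mathsf Q_t$ be the corresponding conditional law under $\widehat q$.
Factoring over batches gives
\[
\KL(p^\star\|\widehat q)=\bE_X\sum_t\KL(\mathsf P_t\|\mathsf Q_t),
\qquad
\KL(p^\star\|p_{Y^\star\mid\omega})=\bE_X\sum_t\TC(\mathsf P_t).
\]
By \eqref{eq:represent}, drawing the tokens from $p_{\widehat\theta}$ in place of $\widehat q$ changes the log-probability of each output by at most $1/n$.
Hence
\[
\KL(p^\star\|p_{Y\mid\omega})\le\bE_X\sum_t\KL(\mathsf P_t\|\mathsf Q_t^{\rm sp})+\frac1n .
\]
Average over the orders and marks with Lemma~\ref{lem:batch}, and then over the seed and the data with \eqref{eq:joint}.
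This proves the error bounds in (i) and (ii).

A batch of size $b$ takes $\sum_{j<b}\zeta/(j+\zeta)\le1+\zeta\log(1+b/\zeta)$ calls in expectation.
There are at most $T$ batches and their sizes sum to $L$, so concavity gives the stated number of calls.

\paragraph{Part (iii).}
Under a schedule, $W^t$ is uniform given its size, and $S^t$ is a uniform $s_t$-subset of its complement.
For any predictor $q$, the plain sampler therefore satisfies the identity used by \citet{licai} and \citet{wucai}:
\begin{equation}\label{eq:plain}
\bE_\omega\KL(p^\star\|p_{Y\mid\omega})
=\epar+\bE\sum_t\sum_{i\in S^t}\log\frac{p_i^\star(X_i\mid X_{W^t})}{q_i(X_i\mid X_{W^t})}
=\epar+L\loss_s(q).
\end{equation}
Now apply Theorem~\ref{thm:est}.\qed

\section{Generalization analysis}\label{app:stat}

This appendix proves Proposition~\ref{prop:stat}.
All functions of $x$ are defined on the support of $p^\star$.
Set
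\[
\kappa:=J(J+V),\qquad \Lambda:=1+\lceil\log_{4/3}(2L)\rceil\lesssim\beta,\qquad
\lambda:=3\Lambda\beta,\qquad \tau:=(192\Lambda\beta)^2 .
\]
A piece is specified by giving, for each vertex, its label, its parent and at most $\kappa$ kernel entries.
Since $2L(2L+1)\le\Gamma$,
\begin{equation}\label{eq:count}
\#\{\text{pieces with $j$ vertices}\}\le\Gamma^{2\kappa j},\qquad |\cQ|\le\Gamma^{R+4\Ks}\le\Gamma^{5\Ks}.
\end{equation}

\subsection{A hierarchy of local scores}

\paragraph{Splitting a piece.}
Every piece with $j\ge2$ vertices has an edge whose removal leaves two parts with at most $3j/4$ vertices each.
To see this, take a lowest vertex whose subtree has at least $j/4$ vertices.
It has at most two children, so its subtree has at most $2\lceil j/4\rceil-1\le3j/4$ vertices, and we cut the edge above it.
Fix one such edge for every piece $I$.
Deleting this edge and its kernel gives two pieces $I'$ and $I''$.

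For $q\in\cQ$, split the $r$-th component recursively down to single vertices.
Let $\cI_r$ be the family of all pieces that arise, including the component itself.
It has fewer than $4L$ members, arranged in at most $\Lambda$ levels.
Pieces on the same level are disjoint, so $\sum_{I\in\cI_r}|I|\le2L\Lambda$.

\paragraph{Scores.}
Let $\rho_i(x):=\max\{p^\star(x_i\mid x_1,\dots,x_{i-1}),1/\Gamma\}$.
The \emph{score} of a piece is
\[
\phi_I(x):=\sum_{i\in I\cap[L]}\log\rho_i(x)-\log q_I(x_{I\cap[L]}).
\]
The numerator uses the order $1,\dots,L$, whatever the tree.
This makes it additive over disjoint pieces, and it makes $\phi_I$ depend on the candidate model only through $I$.
The same kind of causal conditioning underlies directed information \citep{massey}.

\begin{lemma}[Properties of scores]\label{lem:score}
\textup{(i)} Every piece satisfies $|\phi_I|\le\beta|I\cap[L]|$, and $|\phi_I-\phi_{I'}-\phi_{I''}|\le\beta$ if $|I|\ge2$.
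\textup{(ii)} Every family $\mathcal A$ of pairwise disjoint pieces satisfies $P\exp(-\sum_{I\in\mathcal A}\phi_I)\le1$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:score}.}
Both $\prod_{i\in I\cap[L]}\rho_i$ and $q_I$ lie in $[\Gamma^{-|I\cap[L]|},1]$, which gives the first bound.
In the sum over hidden states that defines $q_I$, replacing the transition on the deleted edge by $1/J$ produces $q_{I'}q_{I''}$.
The old and new factors both lie in $[1/\Gamma,1]$, which gives the second bound.

For (ii), let $U$ be the set of positions in $[L]$ covered by $\mathcal A$, and let $g=\bigotimes_{I\in\mathcal A}q_I$, a law on $\bV^U$.
Then
\[
p^\star(x)\exp\Big(-\sum_{I\in\mathcal A}\phi_I(x)\Big)
\le\prod_{i\in U}g(x_i\mid x_{U\cap[i-1]})\prod_{i\notin U}p^\star(x_i\mid x_1,\dots,x_{i-1}).
\]
Choose the conditionals of $p^\star$ arbitrarily on null histories.
The right side is then a probability distribution on $\bV^L$, because its $i$-th factor is a law for $x_i$ given earlier tokens.
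Summing over $x$ proves (ii).\qed

\medskip
For $q\in\cQ$, let $f_r$ be the score of its $r$-th component and let $f_q:=\log(\prod_i\rho_i/q)$.
Then $e^{-f_q}$ is an average of the functions $e^{-f_r}$ with weights at least $1/\Gamma$.
Hence
\begin{equation}\label{eq:f}
\min_rf_r\le f_q\le\min_rf_r+\beta,\qquad |f_q|\le L\beta,\qquad Pe^{-f_q}\le1 .
\end{equation}

\subsection{Decomposition of the log-likelihood ratio}

Call a piece \emph{large} at $x$ if $|\phi_I(x)|>\lambda$.
Single vertices are never large.
Define
\[
u_I:=\phi_I\ind\{|\phi_I|>\lambda\},\qquad d_I:=u_I-u_{I'}-u_{I''},
\]
with $d_I:=0$ if $|I|=1$.
The function $d_I$ is determined by the piece $I$ and by $p^\star$.

\begin{lemma}[Few bounded terms]\label{lem:sparse}
We have $|d_I|\le4\lambda$ for every piece.
For every $q\in\cQ$ there is a function $e_q\ge0$ with $P\exp(e_q)\le1+1/n$ such that, for all $r\in[R]$,
\[
f_r\ge-e_q-\beta,\qquad
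\Big|f_r-\sum_{I\in\cI_r}d_I\Big|\le\lambda,\qquad
\sum_{I\in\cI_r}d_I^2\le576\Lambda^2\beta\big((f_r)_++e_q\big).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:sparse}.}
Since $|u_I-\phi_I|\le\lambda$, Lemma~\ref{lem:score}(i) gives $|d_I|\le3\lambda+\beta\le4\lambda$.
The sum $\sum_{I\in\cI_r}d_I$ telescopes to $f_r\ind\{|f_r|>\lambda\}$, which proves the middle inequality.

Define
\[
e_q:=\log\Big(1+\sum_{r=1}^R\sum_{\mathcal A}\exp\Big(-\sum_{I\in\mathcal A}(\phi_I+\beta)\Big)\Big),
\]
where $\mathcal A$ ranges over the nonempty families of pairwise disjoint members of $\cI_r$.
By Lemma~\ref{lem:score}(ii),
\[
P\exp(e_q)\le1+R\big((1+1/\Gamma)^{4L}-1\big)\le1+8RL/\Gamma\le1+1/n .
\]
Each such family, and also the empty family, satisfies
\begin{equation}\label{eq:anti}
\sum_{I\in\mathcal A}\phi_I\ge-e_q-\beta|\mathcal A| .
\end{equation}
Taking $\mathcal A$ to consist of the whole component gives $f_r\ge-e_q-\beta$.

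It remains to count the large pieces.
Fix $x$, $r$ and one level of $\cI_r$.
Suppose that $j\ge1$ pieces on this level have score above $\lambda$.
Split exactly the strict ancestors of these pieces in the hierarchy.
This takes at most $j(\Lambda-1)$ splits and partitions the component into at most $j\Lambda$ pieces, which include the $j$ given ones.
Apply Lemma~\ref{lem:score}(i) to each split, and \eqref{eq:anti} to the other pieces of the partition.
We obtain
\[
f_r\ge j\lambda-(e_q+j\Lambda\beta)-j\Lambda\beta=j\Lambda\beta-e_q .
\]
If $j'$ pieces on the level have score below $-\lambda$, then \eqref{eq:anti} gives $j'(\lambda-\beta)\le e_q$, and so $j'\Lambda\beta\le e_q$.

Summing over the levels, at most $2((f_r)_++e_q)/\beta$ members of $\cI_r$ are large.
The term $d_I$ vanishes unless one of $I,I',I''$ is large, so the number of nonzero terms is at most twice this.
Each of them has square at most $16\lambda^2=144\Lambda^2\beta^2$, which gives the last inequality.\qed

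\subsection{Random thinning across scales}

We now subsample the terms $d_I$, as in Maurey's empirical method \citep{pisier}, and chain over the sampling rates.
Let $k_\star:=\lceil\log_2L\rceil\le\Lambda$ and $t_k:=2^k\tau$.

Fix $q\in\cQ$.
For $0<k<k_\star$, form a random set $\cS_k$ by keeping each pair $(r,I)$ with $I\in\cI_r$ independently with probability $2^{-k}$.
Let $\bE_\cS$ denote expectation over these sets.
Define
\[
\widetilde f_{r,k}:=2^k\sum_{I:\,(r,I)\in\cS_k}d_I,\qquad
\Psi_k:=\Big(\min_{r\in[R]}\widetilde f_{r,k}-t_k\Big)_+ .
\]
At the two ends, set $\cS_0:=q$, $\Psi_0:=\max\{f_q,-\tau\}$, $\cS_{k_\star}:=\emptyset$ and $\Psi_{k_\star}:=0$.
In all cases the function $\Psi_k$ is determined by $\cS_k$.
Let $G_k:=\Psi_k-\Psi_{k+1}$.
By \eqref{eq:f} and Lemma~\ref{lem:sparse} we have $f_q\ge-e_q-\beta$, and therefore
\begin{equation}\label{eq:telescope}
\Big|f_q-\sum_{k=0}^{k_\star-1}G_k\Big|=|f_q-\Psi_0|\le e_q .
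\end{equation}
Finally, let $h(y):=\min\{y^2,|y|\}$ and $w_q:=h(f_q)+e_q$.

\begin{lemma}[Second moments of the increments]\label{lem:thin}
For $0\le k<k_\star$ and every $x$, we have $\bE_\cS\,G_k(x)^2\le t_k\big(24w_q(x)+\tau/n\big)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:thin}.}
Fix $x$.
Let $\psi_0:=\Psi_0$ and $\psi_k:=(f_q-t_k)_+$ for $k\ge1$.
By \eqref{eq:f}, $\psi_{k_\star}=0=\Psi_{k_\star}$.

\emph{Step 1: $\Psi_k$ is close to $\psi_k$.}
We claim that, for each $0\le k\le k_\star$, with probability at least $1-2R/\Gamma^2$,
\begin{equation}\label{eq:close}
(\Psi_k-\psi_k)^2\le2t_kw_q .
\end{equation}
Only the case $0<k<k_\star$ needs proof.
Write $t=t_k$.
The difference $\widetilde f_{r,k}-\sum_{I\in\cI_r}d_I$ is a sum of independent centered variables.
They are bounded by $b=2^k\cdot4\lambda$ and have total variance at most $v=2^k\sum_{I\in\cI_r}d_I^2$.
By Bernstein's inequality, its absolute value exceeds $\sqrt{4v\beta}+\frac43b\beta$ with probability at most $2e^{-2\beta}$.
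By Lemma~\ref{lem:sparse} and the choice of $\tau$, with probability at least $1-2R/\Gamma^2$,
\[
|\widetilde f_{r,k}-f_r|\le\tfrac14\sqrt{t\big((f_r)_++e_q\big)}+t/8\qquad\text{for all }r .
\]
Work on this event.
Let $F=\min_rf_r$ and $y=(f_q)_++e_q$.
Since $F\le f_q$, we have $(f_r)_++e_q\le y+(f_r-F)$.
Also $z-\frac14\sqrt{tz}\ge-t/64$ for all $z\ge0$.
Taking $z=f_r-F$, every $r$ satisfies
\[
\widetilde f_{r,k}\ge F-\tfrac14\sqrt{ty}-t/8-t/64 .
\]
An index with $f_r=F$ satisfies $\widetilde f_{r,k}\le F+\frac14\sqrt{ty}+t/8$.
Together with $|F-f_q|\le\beta\le t/64$, this gives
\[
\Big|\min_r\widetilde f_{r,k}-f_q\Big|\le\tfrac14\sqrt{ty}+t/4 .
\]
If $y\le t/4$, both $f_q$ and $\min_r\widetilde f_{r,k}$ are below $t$, so $\Psi_k=\psi_k=0$.
If $y>t/4$, the right side is at most $\sqrt{ty}$.
In that case $y>2$ and $y\le w_q+1$, so $y\le2w_q$.
This proves \eqref{eq:close}.

\emph{Step 2: consecutive scales.}
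The difference $\psi_0-\psi_1$ equals $f_q$ clipped to $[-\tau,2\tau]$.
For $k\ge1$, the difference $\psi_k-\psi_{k+1}$ lies in $[0,t_k]$ and vanishes unless $f_q>t_k$.
In both cases $(\psi_k-\psi_{k+1})^2\le2t_kh(f_q)$.
When \eqref{eq:close} holds at $k$ and $k+1$, it follows that
\[
G_k^2\le(\sqrt2+\sqrt2+2)^2\,t_kw_q\le24t_kw_q .
\]
We always have $|\Psi_k|\le Lt_k$, by \eqref{eq:f} and $|d_I|\le4\lambda$.
Since $2^k\le L$ for $k<k_\star$, this gives $G_k^2\le9L^3\tau t_k$.
The event that \eqref{eq:close} fails at $k$ or $k+1$ thus contributes at most $36RL^3\tau t_k/\Gamma^2\le\tau t_k/n$.\qed

\subsection{Proof of Proposition \ref{prop:stat}}

\paragraph{Description lengths.}
Set $c_0(\cS_0):=5\Ks\beta$, and $c_k(\cS_k):=3\kappa\beta\sum_{(r,I)\in\cS_k}|I|$ for $k\ge1$.
Let $\cS$ range over all values that $\cS_k$ can take for any $q\in\cQ$.
Then
\begin{equation}\label{eq:kraft}
\sum_{\cS}e^{-c_k(\cS)}\le2,\qquad\text{and}\qquad \bE_\cS\,c_k(\cS_k)\le6\Ks\Lambda\beta\,2^{-k}\quad\text{for every }q\in\cQ .
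\end{equation}
For $k=0$, both claims are immediate from \eqref{eq:count} and the definition.
For $k\ge1$, \eqref{eq:count} bounds the sum by
\[
\prod_{r\in[R]}\ \prod_{\text{pieces }I}\big(1+\Gamma^{-3\kappa|I|}\big)\le\exp\Big(R\sum_{j\ge1}\Gamma^{-\kappa j}\Big)\le2 ,
\]
and the second claim follows from $\sum_{I\in\cI_r}|I|\le2L\Lambda$.

\paragraph{Exponential moments.}
For real $y$ we have $e^{y-y^2}\le1+y+y^2$.
Indeed, $e^y\le1+y+y^2$ when $y\le1$, and the left side is below one when $y>1$.
Hence, for every fixed function $g$ and every $a\in\bR$,
\begin{equation}\label{eq:selfnorm}
\bE\exp\big(na(P_n-P)g-na^2(P+P_n)g^2\big)\le1 .
\end{equation}
Next, $h(y)/9\le\log\cosh(y/2)$.
For $|y|\le1$ this follows from $\log\cosh z\ge z^2/2-z^4/12$, and convexity extends it to $|y|>1$.
Thus $e^{h(y)/9-y/2}\le(1+e^{-y})/2$, and \eqref{eq:f} gives
\begin{equation}\label{eq:huber}
P\exp\big(h(f_q)/9-f_q/2\big)\le1 .
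\end{equation}

\paragraph{A weighted union bound.}
Define $\gamma$ by $108\gamma\Lambda=\eta/(2+\eta)$, and let $a_k:=\gamma/t_k$.
Let $e^\Xi$ be one plus the sum of the following random variables:
\begin{itemize}
\item $\exp\big(\pm na_k(P_n-P)G_k-na_k^2(P+P_n)G_k^2-c_k(\cS_k)-c_{k+1}(\cS_{k+1})\big)$, for both signs, all $0\le k<k_\star$, and all possible values of $(\cS_k,\cS_{k+1})$;
\item $\Gamma^{-5\Ks}\exp\big(nP_n(h(f_q)/9-f_q/2)\big)$, for all $q\in\cQ$;
\item $\Gamma^{-5\Ks}\exp(nP_ne_q)$, for all $q\in\cQ$.
\end{itemize}
The variable $\Xi\ge0$ depends only on the training data.
By \eqref{eq:kraft}--\eqref{eq:huber} and Lemma~\ref{lem:sparse}, we have $\bE e^\Xi\le8k_\star+2+e\le\Gamma$.
Hence $\bE\,\Xi\le\beta$.

Each listed variable is at most $e^\Xi$.
For every $q$ and every outcome of the thinning, this gives
\begin{gather}
|(P_n-P)G_k|\le a_k(P+P_n)G_k^2+\frac{c_k(\cS_k)+c_{k+1}(\cS_{k+1})+\Xi}{na_k},\label{eq:link}\\
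P_nh(f_q)\le\frac92P_nf_q+\frac{9(5\Ks\beta+\Xi)}{n},\qquad P_ne_q\le\frac{5\Ks\beta+\Xi}{n}.\label{eq:emp}
\end{gather}
Jensen's inequality, applied to \eqref{eq:huber} and to Lemma~\ref{lem:sparse}, gives the population versions
\begin{equation}\label{eq:pop}
Ph(f_q)\le\tfrac92Pf_q,\qquad Pe_q\le1/n .
\end{equation}

\paragraph{Summing over scales.}
Fix the data and $q$, and average \eqref{eq:link} over the thinning.
The factor $2^k$ in $1/a_k$ cancels the factor $2^{-k}$ in \eqref{eq:kraft}.
With Lemma~\ref{lem:thin} and $2^k\le L$, we obtain
\[
\bE_\cS|(P_n-P)G_k|\le24\gamma(P+P_n)w_q+\frac{2\gamma\tau}{n}+\frac{\tau(9\Ks\Lambda\beta+L\Xi)}{\gamma n}.
\]
Sum over the at most $\Lambda$ scales, and use \eqref{eq:telescope}, \eqref{eq:emp} and \eqref{eq:pop}.
This yields
\[
(P-P_n)f_q\le108\gamma\Lambda\,(P+P_n)f_q+\frac{C\Lambda\tau(\Ks\Lambda\beta+L\Xi)}{\gamma n}.
\]
Substitute the values of $\gamma$ and $\tau$ and rearrange.
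Simultaneously for all $q\in\cQ$,
\begin{equation}\label{eq:final}
Pf_q-(1+\eta)P_nf_q\le\frac{C\Lambda^4\beta^2(\Ks\Lambda\beta+L\Xi)}{\eta n}.
\end{equation}
Since $L\le\Ks$ and $\Lambda\lesssim\beta$, the right side has expectation at most $C\Ks\beta^8/(\eta n)$.

Finally, $f_q=\log(p^\star/q)+g_0$, where $g_0:=\sum_i\log\big(\rho_i/p^\star(x_i\mid x_1,\dots,x_{i-1})\big)\ge0$ does not depend on $q$.
The inequality $\log z\le z-1$ gives $Pg_0\le LV/\Gamma\le1/n$.
The expression in Proposition~\ref{prop:stat} is at most the left side of \eqref{eq:final} plus $2P_ng_0$.
This completes the proof.\qed

\section{Transformer approximation of conditionals}\label{app:approx}

\subsection{Proof of Proposition \ref{prop:approx}(i)}

\paragraph{Reducing the degree.}
Take a hidden Markov tree on $[L]$ with root $o$.
For a vertex $u$ with children $i_1,\dots,i_m$, insert the path $u\to L+i_1\to\dots\to L+i_m$ with identity transitions.
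Attach each $i_j$ to $L+i_j$ with its original kernel.
Make $L+o$ the new root with a uniform state, and let its child $o$ follow the original root law whatever that state is.
The result is a tree on $[2L]$ with at most two children per vertex, and the law of the tokens is unchanged.

\paragraph{Rounding.}
Let $d=\max\{J,V,R\}$, and let $a$ be a probability vector with at most $d$ entries.
The numbers $(\lfloor(\Gamma-d)a_j\rfloor+1)/\Gamma$ sum to at most one.
Adding the remainder to one of them gives a vector $a'$ on the grid with $a'\ge(1-d/\Gamma)a$.

Apply the degree reduction to each component of $q\in\mathcal M_{J,R}$, and round all kernels and the mixture weights.
The joint probability of the component, the states and the tokens contains $3L$ rounded factors.
The resulting $q'\in\cQ$ therefore satisfies $q'\ge(1-d/\Gamma)^{3L}q\ge e^{-1/n}q$.
Hence $\KL(p^\star\|q')\le\KL(p^\star\|q)+1/n$, and we take the infimum over $q$.\qed

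\subsection{Proof of Proposition \ref{prop:approx}(ii)}

We use Proposition~4 of \citet{wucai} with sequence length $2L$, regularization level $\delta=V/\Gamma$ and accuracy $1/\Gamma$.
Their $\delta$-regularized mixtures are exactly those whose emission probabilities are all at least $\delta/V$.
With these parameters the result reads as follows, where the last sentence is read off from their construction.

\begin{lemma}[Wu and Cai]\label{lem:wc}
Let $\bar q$ be a mixture of $R$ $J$-state hidden Markov trees on $[2L]$ with all emission probabilities at least $1/\Gamma$.
There is a transformer for sequences of length $2L$ whose logits, clipped to $[-\beta,0]$, are within $1/\Gamma$ of $\log\bar q_i(v\mid c)$ for every context $c$, masked position $i$ and token $v$.
It satisfies \eqref{eq:budgets} with a universal constant, has at most $2R$ heads, and has embedded input rows of norm at most $\sqrt3$.
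Each row of its token embedding has two nonzero entries, both equal to one.
\end{lemma}

Given $q\in\cQ$, let the vertices $L+1,\dots,2L$ emit uniform tokens, and apply Lemma~\ref{lem:wc} to the resulting mixture $\bar q$.
When these positions are masked, the conditionals of $\bar q$ on $[L]$ are those of $q$.
A logit error of $1/\Gamma$ changes a log-softmax by at most $2/\Gamma$, so \eqref{eq:represent} holds.
It remains to simulate the network exactly on $L$ rows.

Let $Z^1,Z^2\in\bR^{L\times D}$ be the upper and lower halves of its state.
Store them side by side as $Z'=(Z^1,Z^2)$.
Let $\Pi_1,\Pi_2\in\bR^{2D\times D}$ be the coordinate selections with $Z'\Pi_a=Z^a$.
Replace each head $(Q_m,K_m,V_m)$ by the four heads
\[
\big(\Pi_aQ_m\Pi_1^\top,\ \Pi_bK_m\Pi_1^\top,\ \tfrac12\Pi_bV_m\Pi_a^\top\big),\qquad a,b\in\{1,2\}.
\]
The head indexed by $(a,b)$ adds $\frac1{2L}\mathrm{sigmoid}(Z^aQ_m(Z^bK_m)^\top)Z^bV_m$ to $Z^a$.
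Summing over $b$ reproduces the original attention update.
For the feed-forward layers, use two diagonal copies of each matrix.
Embed token $v$ as $(E^{\rm tok}_v,E^{\rm tok}_{\mask})$ and position $i$ as $(E^{\rm pos}_i,E^{\rm pos}_{L+i})$, and use the output matrix $\Pi_1W_{\rm out}$.

The depth is unchanged, the widths double, and there are at most $8R$ heads.
Embedded rows have norm at most $\sqrt6$.
The number of nonzero weights grows by a factor of at most $4$, and each Frobenius norm by a factor of at most $\sqrt2$.
The new network therefore lies in $\Theta$.\qed

\section{Proofs of the lower bounds}\label{app:lower}

We use Assouad's method \citep{tsybakov} in the following form.
For a sign vector $\sigma$, let $\sigma^a$ be $\sigma$ with coordinate $a$ flipped.

\begin{lemma}\label{lem:assouad}
Let the laws $p_\sigma$ satisfy $n\KL(p_\sigma\|p_{\sigma^a})\le1/2$ for all $\sigma$ and $a$.
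Suppose that, under $p_\sigma$, the loss of any fixed estimate is at least $\sum_aF_a(\sigma)$, where $F_a\ge0$ and $F_a(\sigma)+F_a(\sigma^a)\ge b_a$ for constants $b_a$.
Then every estimator has expected loss at least $\frac14\sum_ab_a$ under some $p_\sigma$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:assouad}.}
By Pinsker's inequality, the laws of the sample under $\sigma$ and $\sigma^a$ are within $1/2$ in total variation.
Hence $\bE_\sigma F_a(\sigma)+\bE_{\sigma^a}F_a(\sigma^a)\ge b_a/2$.
Average over $\sigma$ and sum over $a$.\qed

\medskip
We also need two bounds on the binary divergence $\kl$.
For $0\le\alpha\le1/2$ and $y\in[0,1]$,
\begin{equation}\label{eq:binary}
\kl\big(\tfrac{1+\alpha}2\,\big\|\,y\big)+\kl\big(\tfrac{1-\alpha}2\,\big\|\,y\big)\ge\alpha^2,
\qquad
\kl\big(\tfrac{1+\alpha}2\,\big\|\,\tfrac{1-\alpha}2\big)=\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac83\alpha^2 .
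\end{equation}
The first follows from Pinsker's inequality.

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Construction.}
Let $k_0=\lceil\log_VR\rceil$ and $g=\lfloor(L-k_0)/(2k)\rfloor$.
The assumption on $L$ gives $g-1\ge L/(8k)$.
Let $V'$ and $J'$ be the largest even integers not exceeding $V$ and $J$, with $J'=1$ if $J=1$.

Draw $r$ uniformly from $[R]$ and write it in the first $k_0$ tokens.
Then come $g$ segments of length $2k$, and any remaining tokens are constant.
Throughout segment $l$ the hidden state is $U_l\in[J']$, and $U_1$ is uniform.
The first $k$ tokens of the segment spell $U_l$.
Each of its other $k$ tokens is drawn from a law on $V'$ symbols that depends on the position and on $(r,U_l)$.
If $J\ge2$, each $U_l$ with $l\ge2$ is drawn from a law on $[J']$ that depends on $(l,r,U_{l-1})$.

Each of these conditional laws has an alphabet of even size $d\in\{V',J'\}$, which we divide into pairs.
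Let $a$ range over all pairs of all these laws.
Give the two symbols of pair $a$ the probabilities $(1\pm\alpha_a\sigma_a)/d$, where $\alpha_a^2=RJ'd/(16n)\le1/4$.
The resulting $p_\sigma$ is a mixture of $R$ hidden Markov chains with at most $J$ states.
All the $p_\sigma$ have the same support, and on it $x$ determines $r$ and every $U_l$.

\paragraph{Application of Lemma \ref{lem:assouad}.}
Generate the variables in the order described.
Say that $a$ is \emph{used} if the history selects the law containing $a$ and the outcome falls in the pair $a$.
The probability of any given history, jointly with this event, does not involve $\sigma_a$.
Each value of $(r,U_l)$ has probability between $\frac{1}{2RJ'}$ and $\frac{3}{2RJ'}$.
So $a$ is used with probability between $\frac{1}{RJ'd}$ and $\frac{3}{RJ'd}$.
By \eqref{eq:binary},
\[
n\KL(p_\sigma\|p_{\sigma^a})\le n\cdot\frac{3}{RJ'd}\cdot\frac83\alpha_a^2=\frac12 .
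\]
We may assume that $\widehat p$ is positive on the common support, since otherwise the loss is infinite.
We may also condition $\widehat p$ on that support, since this does not increase the loss.
Apply the chain rule, revealing for each variable first its pair and then its symbol within the pair.
Let $F_a(\sigma)$ be the part of $\KL(p_\sigma\|\widehat p)$ that comes from the choice of symbol when $a$ is used.
By \eqref{eq:binary},
\[
F_a(\sigma)+F_a(\sigma^a)\ge\frac{\alpha_a^2}{RJ'd}=\frac1{16n}.
\]
There are $RJ'gkV'/2\ge cRLJV$ emission pairs.
If $J\ge2$, there are also $RJ'(g-1)J'/2\ge cRLJ^2/k$ transition pairs.
If $J=1$, then $J^2/k\le JV$.
Lemma~\ref{lem:assouad} completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:fixed}}

We construct a hidden bit that the context does not reveal, but that any one of many masked tokens would reveal.
An error about this bit is then charged to all of those tokens.

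\paragraph{Construction.}
Let $d\ge1$ be the largest integer with $3^{d+1}-1\le L$, and let $m=L-(3^{d+1}-1)/2$.
Then $3^d\ge L/9$ and $m\ge L/2$.
Identify $\bV$ with $\mathbb F_3$ and set $\alpha^2=m/(16n)$.

Draw a pointer $a$ uniformly from $[m]$, and set $X_i=\ind\{i=a\}$ for $i\le m$.
Draw a bit $Z$ equal to $1$ with probability $(1+\alpha\sigma_a)/2$.
This is a hidden chain with five states: ``before the pointer'', and ``at'' or ``after the pointer'' together with $Z$.

The other positions form a complete ternary tree of depth $d$, attached to vertex $m$.
On it we share $Z$ recursively, as in \citet{benaloh}.
The root has value $Z$.
An inner vertex with value $y$ draws a uniform $u\in\mathbb F_3$ and gives its children the values $u$, $u+y$ and $u+2y$.
Leaves emit their values, and inner vertices emit $0$.
With hidden state $(y,u)$, this defines $p_\sigma\in\mathcal M_{9,1}$.
By \eqref{eq:binary}, $n\KL(p_\sigma\|p_{\sigma^a})\le8n\alpha^2/(3m)\le1/2$.

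\paragraph{Pivotal leaves.}
Given $W$, call a vertex of the ternary tree \emph{open} if it is a leaf in $W$ or has at least two open children.
Any two children determine the value of their parent, while a single child is uniform whatever that value is.
By induction, the revealed leaves below an open vertex determine its value.
Likewise, the law of the revealed leaves below any other vertex does not depend on its value.

Call a leaf \emph{pivotal} if the root is not open but becomes open when that leaf is added to $W$.
Let $\nu(W)$ be the number of pivotal leaves.
If $W$ contains each position independently with probability $1/2$, then each vertex is open with probability $1/2$.
A leaf is pivotal exactly when it is masked and, at each of the $d$ levels of its path to the root, exactly one of the two siblings is open.
This has probability $2^{-d-1}$.
Hence
\[
\bE\big[|W\cap[m]|\,\nu(W)\big]=\frac m4\Big(\frac32\Big)^d .
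\]
For some $j$, the conditional expectation given $|W|=j$ is at least as large, and necessarily $0<j<L$.
Take $s=(j,L-j)$, and from now on let $W$ be a uniform $j$-subset.

\paragraph{Application of Lemma \ref{lem:assouad}.}
The second step of the schedule gives
\[
L\loss_s(\widehat q)\ge\bE_{W,X}\sum_{i\notin W}\KL\big(p_{\sigma,i}(\cdot\mid X_W)\,\|\,\widehat q_i(\cdot\mid X_W)\big).
\]
Let $F_a(\sigma)$ be the part of the right side in which $a\in W$, the pointer equals $a$, and $i$ is pivotal.
Given such a $W$ and this pointer, $X_W$ is independent of $Z$, and its law does not depend on $\sigma$.
Moreover, $Z$ is a function of $(X_W,X_i)$ that does not involve $\sigma$.
By data processing, each term is at least $\kl(\frac{1+\alpha\sigma_a}{2}\|y)$, where $y$ depends only on $\widehat q$, $i$ and $X_W$.
Thus \eqref{eq:binary} gives
\[
F_a(\sigma)+F_a(\sigma^a)\ge b_a:=\frac{\alpha^2}{m}\,\bE_W\big[\ind\{a\in W\}\,\nu(W)\big].
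\]
Finally,
\[
\sum_{a=1}^mb_a\ge\frac{\alpha^2}{4}\Big(\frac32\Big)^d\ge\frac{L}{128n}\Big(\frac L9\Big)^{1-\log_32},
\]
and Lemma~\ref{lem:assouad} proves the proposition.\qed

\end{document}
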